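# Optimality conditions with O(√n) inner solutions for minmax programs whose solution sets have bounded total mod 2 Betti number

Claude

*Autonomous unpublished manuscript*

Necessary optimality conditions for a minmax program with $n$ outer and $m$ inner variables generally involve $n+1$ solutions of the inner problem. We show that $O(\min\{\sqrt n,m\})$ solutions suffice if, near the point considered, the mod 2 Betti numbers of each inner solution set sum to at most a fixed constant. The data need only be locally Lipschitz continuous, with nonempty, locally uniformly bounded solution sets and constraint qualifications of Mangasarian–Fromovitz type. The order is best possible, even for polynomial data, although our constant is exponential in the Betti bound. In particular, the square root in the Barvinok–Pataki rank bound of eigenvalue optimization already follows from the fact that the inner solution sets are spheres.

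**Keywords:** minmax programming; optimal value function; optimality conditions; basic subdifferential; Betti numbers; Barvinok–Pataki bound

**AMS Subject Classifications:** 49K35; 90C47; 55M20

## 1. Introduction

We are concerned with the minmax program

$$\text{(P)}\qquad \text{minimize }\varphi(x)\text{ subject to }x\in X:=\{x\in\mathbb R^n\mid G(x)\le0\},$$

whose objective function and inner solution mapping are

$$\varphi(x):=\max_y\{f(x,y)\mid g(x,y)\le0\},\qquad S(x):=\arg\max_y\{f(x,y)\mid g(x,y)\le0\}.$$

Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb R^k$. For smooth data, the first-order conditions at a local solution $\bar x$ contain the equation

$$\sum_{s=1}^r v_s\Big(\nabla_xf(\bar x,y_s)-\sum_{i=1}^p\beta_i^s\nabla_xg_i(\bar x,y_s)\Big)+\sum_{j=1}^k\alpha_j\nabla G_j(\bar x)=0,\tag{1.1}$$

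where $y_1,\dots,y_r\in S(\bar x)$ and $v$ belongs to $\Delta_r:=\{v\in\mathbb R^r_+\mid\sum_sv_s=1\}$.

Zemkoho [16] derived such conditions with two values of $r$. In general he obtains $r=n+1$ from Carathéodory's theorem, the number that also appears in Schmitendorf's work [13] on static problems. If $S$ is inner semicontinuous, or if $-f$ and $g$ are jointly convex, he obtains $r=1$. Guo, Ye and Zhang [8] later gave conditions with one inner solution when $-f$ and $g$ are convex in $y$ alone.

Minimizing the largest eigenvalue of a symmetric matrix $A(x)$ falls between these cases. There $f(x,y)=\langle A(x)y,y\rangle$ on the unit sphere, and the rank bound of Barvinok [2] and Pataki [11] gives (1.1) with $r(r+1)/2\le n+1$. Its proof uses the faces of the semidefinite cone. But the problem also has a purely topological feature: every $S(x)$ is a sphere, of a dimension that jumps with $x$. This leads to our question. *Does the topological simplicity of the sets $S(x)$ alone force $r=O(\sqrt n)$?*

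The answer is yes. Suppose that the reduced mod 2 Betti numbers of $S(x)$ sum to at most an integer $b\ge1$ for every $x$ near $\bar x$. Spheres correspond to $b=1$. For locally Lipschitz data, under the boundedness assumption and constraint qualifications (CQs) of Section 4, we prove that one can take

$$r=r(n,m,b):=2^b\min\Big\{\Big\lceil\sqrt{2b(b+1)n}\,\Big\rceil,\ \tfrac12b(b+1)m+1\Big\}.\tag{1.2}$$

No convexity is assumed, and the degrees in which $S(x)$ has cohomology may change freely with $x$. For each fixed $b$, the order $\min\{\sqrt n,m\}$ is optimal. If instead the rational Betti numbers of the sets $S(x)$ are at most those of a complex projective space, the exact worst case is $\lfloor\sqrt{n+1}\rfloor$, as for Hermitian matrices.

The main tool is an existence theorem for zeros, in the tradition of Eilenberg and Montgomery's theorem [6] for mappings with acyclic values. The closest earlier work known to us is that of Bárány and Karasev [1]. They lower the Carathéodory number of sets with convex projections, and use fibrewise joins to prove a fixed point theorem with $n+1$ points. We use symmetric joins, whose relation to symmetric powers is described by Kallel and Karoui [9]. Bounded Betti numbers are known to control Helly and Radon numbers of set systems [7,12], though not the Carathéodory number of the associated abstract convexity [12], which is a different quantity from ours.

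Section 2 collects the tools and Section 3 proves the theorem on zeros. Optimality conditions are derived in Section 4. Section 5 treats smooth data and gives the lower bounds.

## 2. Tools from variational analysis and topology

We write $\mathbb B$ for the closed Euclidean unit ball. For a locally Lipschitz function $\phi$, the *Fréchet subdifferential* $\widehat\partial\phi(x_0)$ consists of all $u$ with
$$\phi(x)\ge\phi(x_0)+\langle u,x-x_0\rangle+o(\|x-x_0\|).$$
The *basic subdifferential* $\partial\phi(x_0)$ consists of the limits of Fréchet subgradients at points tending to $x_0$. The *Clarke subdifferential* is $\overline\partial\phi:=\operatorname{co}\partial\phi$. It is locally bounded and has a closed graph. We use its sum and maximum rules and Lebourg's mean value theorem [4, Chapter 2].

For a nonempty compact set $K\subset\mathbb R^m$ and a field $\mathbb F$, let $b_j(K;\mathbb F)$ be the dimension of the $j$th *reduced* Čech cohomology group. This group is the direct limit of the reduced singular cohomology groups of the open neighbourhoods of $K$. It vanishes for $j\ge m$, and it is the usual group if $K$ is a polyhedron, a manifold or a semialgebraic set. We consider two conditions on a family of such sets $K$ and an integer $r$:

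**(B1)** For some integer $b\ge1$, every $K$ satisfies $\sum_jb_j(K;\mathbb F_2)\le b$, and $r=r(n,m,b)$.

**(B2)** Every $K$ satisfies $b_j(K;\mathbb Q)\le1$ for $j=2,4,6,\dots$ and $b_j(K;\mathbb Q)=0$ for all other $j$, and $r=\lfloor\sqrt{n+1}\rfloor$.

A *complex* is a chain complex of $\mathbb F$-vector spaces in degrees $\ge0$, with boundary operator $\mathsf d$ and cycle spaces $Z_d$. We identify complexes with simplicial vector spaces by the Dold–Kan correspondence. The symmetric power $\operatorname{Sym}^qC$ is formed separately in each simplicial degree. The following facts are standard [5], [15, Chapter 8].

- $\operatorname{Sym}^q$ preserves injections, surjections, quasi-isomorphisms, and bijectivity in degrees $\le D$.
- The shuffle product makes $\bigoplus_q\operatorname{Sym}^qC$ a differential graded algebra, naturally in $C$. In degree zero it is the ordinary product.
- Over $\mathbb Q$, the homology of $\operatorname{Sym}^qC$ is the $q$th graded symmetric power of $H_*(C)$.

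A *diagram* $A$ on a finite partially ordered set $\mathcal R$ consists of complexes $A_\xi$ and compatible maps $A_\xi\to A_{\xi'}$ for $\xi\le\xi'$. A *flag of length* $\ell\ge0$ is a sequence $\omega=(\xi_0<\dots<\xi_\ell)$, that is, a simplex of the order complex of $\mathcal R$. A *cochain of degree* $j$ assigns to each such flag an element $w(\omega)\in(A_{\xi_\ell})_{\ell+j}$. Its coboundary is the cochain of degree $j-1$ given by
$$(\delta w)(\omega):=\mathsf d\,w(\omega)-(-1)^jw(\mathsf d\omega),$$
with all terms transported to $A_{\xi_\ell}$.

The simplicial chain complexes of the sets $\mathcal R_{\le\xi}$ form a projective resolution of the constant diagram $\mathbb F$. Hence cocycles of degree zero modulo coboundaries are the morphisms $\mathbb F\to A$ in the derived category of diagrams. A compatible family $z$ of elements of degree zero is regarded as the cocycle equal to $z$ on flags of length zero and to $0$ on all others.

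For a diagram of differential graded algebras over $\mathbb F_2$, the cup product
$$(w\smile w')(\xi_0,\dots,\xi_\ell):=\sum_{i=0}^\ell w(\xi_0,\dots,\xi_i)\,w'(\xi_i,\dots,\xi_\ell)\tag{2.1}$$
is associative and satisfies the Leibniz rule.

## 3. Zeros of set-valued mappings with bounded Betti numbers

The obstruction to finding a zero with $r$ points will be the $r$th power of a cocycle. We first treat diagrams whose homology lies in prescribed degrees. The next lemma is a quantitative version, for diagrams, of the known fact that Frobenius annihilates the higher homotopy groups of simplicial commutative rings of prime characteristic [3, Section 11].

**Lemma 3.1** (Nilpotence in prescribed degrees) *Let $N$ be a diagram over $\mathbb F_2$ with $\dim H_d(N_\xi)\le c_d$ for all $\xi$ and $d$, where $c_0=0$ and $\sum_dc_d\le b$. For every compatible family $z$ of degree zero, $z^{2^b}$ is a coboundary in $\operatorname{Sym}^{2^b}N$.*

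*Proof* The map $\operatorname{Fr}_s:N\to\operatorname{Sym}^{2^s}N$, given by $u\mapsto u^{2^s}$ in each simplicial degree, is linear and natural. Since symmetric powers preserve quasi-isomorphisms, it is also natural for morphisms in the derived category. We show that it vanishes there for $s=\sum_dc_d$. This suffices, because $\operatorname{Fr}_b$ factors through $\operatorname{Fr}_s$.

Suppose first that the homology is a diagram $V$ concentrated in one degree $d\ge1$, and put $q=2^{c_d}>c_d$. Let $L_j$ be the reduced simplicial chains of the pointed sphere $\Delta^j/\partial\Delta^j$, with $L_0=\mathbb F_2$. Up to quasi-isomorphism, $N=W\otimes L_{d-1}$ with $W=V\otimes L_1$, the tensor products being taken in each simplicial degree.

By additivity, Frobenius factors as
$$W\otimes L_{d-1}\longrightarrow(\operatorname{Sym}^qW)\otimes L_{d-1}\longrightarrow\operatorname{Sym}^q(W\otimes L_{d-1}).$$
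The second map sends $u_1\cdots u_q\otimes\zeta$ to $(u_1\otimes\zeta)\cdots(u_q\otimes\zeta)$ for each simplex $\zeta$ of the sphere. Now $\operatorname{Sym}W_\xi$ is the bar construction of the polynomial algebra $\operatorname{Sym}V_\xi$. Its homology in weight $q$ is $\Lambda^qV_\xi$, which is zero because $q>\dim V_\xi$. The middle diagram is thus acyclic, and $\operatorname{Fr}_{c_d}=0$.

In general, use induction on the number of nonzero $c_d$, the acyclic case being trivial. Let $d$ be the least index with $c_d>0$. Truncation gives an exact sequence
$$0\to N'\to N\xrightarrow{\pi}N''\to0,$$
where $N''$ carries the homology in degree $d$ and $N'$ the higher homology.

Put $t=\sum_{j>d}c_j$. By induction and naturality, $\operatorname{Fr}_t:N\to\operatorname{Sym}^{2^t}N$ vanishes on $N'$. It therefore equals $h\pi$ for some morphism $h$ of the derived category. By naturality and the first case,
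$$\operatorname{Fr}_{c_d}\circ\operatorname{Fr}_t=\operatorname{Sym}^{2^{c_d}}(h)\circ\operatorname{Fr}_{c_d}\circ\pi=0.$$
Composing with multiplication in the symmetric algebra gives $\operatorname{Fr}_{t+c_d}=0$. ∎

When the homology moves among $D$ degrees, Lemma 3.1 gives only the exponent $2^{bD}$. The next lemma shows that, after subdividing and passing to subcomplexes, the Betti numbers change only $O(b^2D)$ times along any flag.

Let $\mathcal P$ be a finite partially ordered set whose flags have length at most $n$. Let $(C_\sigma)_{\sigma\in\mathcal P}$ be an increasing family of subcomplexes of one complex. Assume that they all contain an element $z$ of degree zero and that, for each $\sigma$, some set $K$ from a family satisfying (B1) or (B2) has
$$H_0(C_\sigma)=0,\qquad \dim H_{j+1}(C_\sigma)\le b_j(K;\mathbb F)\quad(j\ge0).\tag{3.1}$$
Here $\mathbb F=\mathbb F_2$ under (B1) and $\mathbb F=\mathbb Q$ under (B2).

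Let $\mathcal Q$ be the set of flags of $\mathcal P$, ordered by inclusion. Its flags also have length at most $n$. Define a diagram on $\mathcal Q$ by $A_\xi:=C_{\max\xi}$.

**Lemma 3.2** (A colouring with few changes) *Assume (B1), put $\kappa=b(b+1)/2$, and let $D\ge0$ be an integer. There are subcomplexes $N_\xi\subseteq A_\xi$ containing $z$ such that, with the colour of $\xi$ defined by $c(\xi):=(\dim H_d(N_\xi))_{d=1}^D$, the following hold:*

(a) *$H_d(N_\xi)=0$ for $d=0$ and for $d>m$, and the entries of $c(\xi)$ sum to at most $b$;*

(b) *$N_\xi\subseteq N_{\xi'}$ whenever $\xi\subseteq\xi'$ have the same colour;*

(c) *the colour changes at most $\kappa D$ times along any flag of $\mathcal Q$.*

*Proof* Each $\xi\in\mathcal Q$ is a totally ordered subset of $\mathcal P$. Give a nondecreasing map $\psi:\{0,\dots,D\}\to\xi$ the cost
$$\sum_{d=1}^D\dim H_d(C_{\psi(d)}),$$
and let $\rho(\xi)$ be the least cost. Constant maps show that $\rho(\xi)\le b$.

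The costs of $\max(\psi,\psi')$ and $\min(\psi,\psi')$ have the same sum as those of $\psi$ and $\psi'$. The minimizers therefore form a lattice, as in Topkis [14]. Let $\psi_\xi$ be the greatest minimizer, and extend it by $\psi_\xi(d)=\max\xi$ for $d>D$. Define
$$(N_\xi)_0:=(C_{\psi_\xi(0)})_0,\qquad (N_\xi)_d:=(C_{\psi_\xi(d-1)})_d+Z_d(C_{\psi_\xi(d)})\quad(d\ge1).$$
This is a subcomplex of $A_\xi$ containing $z$. Its cycles and boundaries in degree $d$ are exactly those of $C_{\psi_\xi(d)}$. Thus $H_d(N_\xi)=H_d(C_{\psi_\xi(d)})$, which gives (a).

Let $\xi\subseteq\xi'$. Then $\rho(\xi')\le\rho(\xi)$. If equality holds, $\psi_\xi$ is also a minimizer for $\xi'$. Hence $\psi_\xi\le\psi_{\xi'}$ and $N_\xi\subseteq N_{\xi'}$. This proves (b).

Still assuming equality, put $s_t(\xi)=\sum_{d\le t}c_d(\xi)$. The map that follows $\psi_\xi$ up to $t$ and $\psi_{\xi'}$ afterwards is nondecreasing. Its cost is $s_t(\xi)+\rho(\xi')-s_t(\xi')$, so minimality gives
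$$s_t(\xi)\ge s_t(\xi'),\qquad t=1,\dots,D.$$
If the colours differ, one of these inequalities is strict.

Consequently the pair $(\rho,\sum_{t=1}^Ds_t)$, which depends only on the colour, decreases lexicographically at every change of colour. Its second entry is $0$ if $\rho=0$, and lies in $\{1,\dots,\rho D\}$ otherwise. The pair has at most $1+\kappa D$ values, which proves (c). ∎

**Proposition 3.3** (Vanishing of the obstruction) *In the setting of (3.1), $z^r$ is a coboundary in the diagram $\operatorname{Sym}^rA$.*

*Proof* Assume (B1), put $q=2^b$, and apply Lemma 3.2. On each colour class, the complexes $N_\xi$ form a diagram $N$. Let $\overline N$ be its quotient by $Z_{D+1}$ and by everything in degrees above $D+1$. Lemma 3.1 applies to $\overline N$, so $z^q$ is a coboundary in $\operatorname{Sym}^q\overline N$.

The map $\operatorname{Sym}^qN\to\operatorname{Sym}^q\overline N$ is surjective, and bijective in degrees $\le D$. Lifting a primitive of $z^q$, we obtain a cochain $h_c$ on the colour class $c$ such that $z^q-\delta h_c$ vanishes on its flags of length $\le D$. Regard $h_c$ as having values in $\operatorname{Sym}^qA$ and extend it by zero to all other flags. Then
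$$w:=z^q-\delta\sum_ch_c$$
is cohomologous to $z^q$ and vanishes on every monochromatic flag of length $\le D$.

By (2.1), the $L$th cup power of $w$ at a flag is a sum of products, one for each division of the flag into $L$ consecutive segments. At most $\kappa D$ segments contain a change of colour. In a nonzero product, every other segment has length at least $D+1$. The power therefore vanishes if
$$(L-\kappa D)(D+1)>n.$$
This holds for $D=\lfloor\sqrt{n/\kappa}\rfloor$ and $L=\lceil2\sqrt{\kappa n}\rceil$. So $z^{qL}$ is a coboundary for this $L$.

Alternatively, take $D=m$. Lemma 3.1 then applies to $N$ itself, and $w$ can be chosen to vanish on all monochromatic flags. Now $L=\kappa m+1$ suffices. The better of these two choices gives (1.2).

Under (B2), $H_*(A_\xi)$ has at most one generator in each of the degrees $3,5,7,\dots$, and no others. Its $r$th graded symmetric power is an exterior power, which vanishes below degree
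$$3+5+\dots+(2r+1)=(r+1)^2-1>n.$$
We can thus solve $\delta h=z^r$ by induction on the length $\ell\le n$ of a flag: each step asks us to fill an $\ell$-cycle of some $\operatorname{Sym}^rA_\xi$. ∎

**Theorem 3.4** (Zeros with few points) *Let $T:\mathbb B\rightrightarrows\mathbb R^m$, where $\mathbb B\subset\mathbb R^n$, have a compact graph $E$ and nonempty values satisfying (B1) or (B2). Let $\gamma:E\to\mathbb R^n$ be continuous, with $\langle\gamma(x,y),x\rangle>0$ whenever $\|x\|=1$. Then there are $x\in\mathbb B$, $y_1,\dots,y_r\in T(x)$ and $v\in\Delta_r$ such that*
$$\sum_{s=1}^rv_s\gamma(x,y_s)=0.$$

*Proof* Suppose not. By a radial homeomorphism, replace $\mathbb B$ with $B=[-1,1]^n$. Extend $\gamma$ continuously to $\mathbb R^{n+m}$. Put $E_x=\{x\}\times T(x)$, and let $\Omega(x,\eta)$ be the open $\eta$-neighbourhood of $\bigcup\{E_{x'}\mid x'\in B,\ \|x'-x\|<\eta\}$. By compactness, there is $\eta_n\in(0,1)$ such that:

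(i) for $x\in B$, no convex combination of $r$ points of $\gamma(\Omega(x,\eta_n))$ is zero;

(ii) for $x\in\operatorname{bd}B$, one has $\langle\gamma(e),x\rangle>0$ for all $e\in\Omega(x,\eta_n)$.

*Step 1: nested neighbourhoods.* This step follows the usual approach to Vietoris-type theorems. We claim that each $\eta>0$ admits $\eta'\in(0,\eta)$ with the following property. For every $x\in B$ there is $x_0\in B$ such that
$$\widetilde H_j(\Omega(x,\eta'))\to\widetilde H_j(\Omega(x,\eta))$$
has rank at most $b_j(T(x_0);\mathbb F)$ for all $j$.

Fix $x_0$ and cover $E_{x_0}$ by finitely many open $\eta$-balls centred in it. Their union $O$ has finite-dimensional cohomology. By the direct limit description of Čech cohomology, there is a smaller open neighbourhood $O'$ of $E_{x_0}$ on which every class of $O$ that vanishes on $E_{x_0}$ already vanishes. By duality, the inclusion $O'\subseteq O$ satisfies the rank bound.

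Choose $\varepsilon<\eta$ with $\Omega(x_0,2\varepsilon)\subseteq O'$. For $\|x-x_0\|<\varepsilon$ we have
$$\Omega(x,\varepsilon)\subseteq O'\subseteq O\subseteq\Omega(x,\eta).$$
The claim follows from the compactness of $B$.

Starting with $\eta_n$, choose $\eta_i'$ by the claim and put $\eta_{i-1}=\eta_i'/2$. Triangulate $B$ with mesh less than $\eta_0'/2$, and let $\mathcal P$ be the set of simplices, ordered by inclusion. For an $i$-simplex $\sigma$ with barycentre $x_\sigma$, put
$$O'_\sigma=\Omega(x_\sigma,\eta_i'),\qquad O_\sigma=\Omega(x_\sigma,\eta_i).$$
Then $O_\tau\subseteq O'_\sigma$ for every proper face $\tau$ of $\sigma$.

*Step 2: the complexes.* For a nonempty bounded set $O\subset\mathbb R^{n+m}$, consider the cone $\{(t,te)\mid0\le t\le1,\ e\in O\}$. Let $\mathcal C(O)$ be the simplicial vector space of its singular chains modulo those of the base $t=1$, and let $z$ be the apex. Then $H_0(\mathcal C(O))=0$ and $H_{j+1}(\mathcal C(O))=\widetilde H_j(O)$.

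Choose cycles representing a basis of the kernel of $H_*(\mathcal C(O'_\sigma))\to H_*(\mathcal C(O_\sigma))$. For each of them, adjoin to $\mathcal C(O'_\sigma)$ one chain of $\mathcal C(O_\sigma)$ that it bounds. This creates no new cycles. We obtain a complex
$$\mathcal C(O'_\sigma)\subseteq C_\sigma\subseteq\mathcal C(O_\sigma)$$
whose homology is isomorphic to the image of that map. By Step 1, the family $(C_\sigma)$ is increasing and satisfies (3.1). By Proposition 3.3, $z^r$ is a coboundary.

*Step 3: the contradiction.* Define an increasing family of sets by
$$U_\sigma=\begin{cases}\{u\mid\langle u,x\rangle>0\text{ for some }x\in\sigma\},&\sigma\subseteq\operatorname{bd}B,\\ \mathbb R^n\setminus\{0\},&\text{otherwise.}\end{cases}$$
Any two points of a boundary simplex $\sigma$ have positive inner product. So $U_\sigma$ contains $\sigma$ and is star-shaped about $x_\sigma$ in the first case.

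Put $\widehat\gamma(t,te)=t\gamma(e)$. Send a monomial $\zeta_1\cdots\zeta_r$ of singular simplices of the cone over $O_\sigma$ to the pointwise sum $\sum_s\widehat\gamma\circ\zeta_s$. If one factor lies in the base, this singular simplex lies in $U_\sigma$, by (i) and (ii). We thus have compatible simplicial maps
$$\operatorname{Sym}^rC_\sigma\longrightarrow C_*^{\rm sing}(\mathbb R^n)/C_*^{\rm sing}(U_\sigma),$$
which send $z^r$ to the point $[0]$.

Take the image of a primitive of $z^r$, and lift its values to get a cochain $h$ with values in $C_*^{\rm sing}(\mathbb R^n)$. The cocycle $\chi:=[0]-\delta h$ has its values in the subcomplexes $C_*^{\rm sing}(U_\sigma)$. The flags of $\mathcal Q$ are the simplices of the second barycentric subdivision of $B$. Hence $\chi$ is an augmentation-preserving chain map from this subdivision to $C_*^{\rm sing}(\mathbb R^n\setminus\{0\})$, and it sends simplices contained in $\sigma$ to chains of $U_\sigma$.

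By the acyclic carrier theorem, its restriction to $\operatorname{bd}B$ is chain homotopic to the inclusion $\operatorname{bd}B\subset\mathbb R^n\setminus\{0\}$. That inclusion is nonzero on $\widetilde H_{n-1}$, whereas $\chi$ extends over the acyclic space $B$. This is a contradiction. ∎

**Remark 3.1** (Fixed points) If $T$ as above maps $\mathbb B$ into itself, take $\gamma(x,y)=x-(1-\varepsilon)y$ and let $\varepsilon\downarrow0$. Some $x$ is then a convex combination of $r$ points of $T(x)$. The theorems of Kakutani and Carathéodory give $n+1$ points.

## 4. Minmax programs with Lipschitz continuous data

We make two assumptions on the inner problem.

**(A1)** The functions $f$ and $g$ are locally Lipschitz continuous. For $x$ near $\bar x$, the sets $S(x)$ are nonempty and lie in one bounded set.

**(A2)** For every $y\in S(\bar x)$ and $u\in\mathbb R^n$,
$$\Big[(u,0)\in\sum_{i=1}^p\beta_i\overline\partial g_i(\bar x,y),\ \ \beta_i\ge0,\ \ \beta_ig_i(\bar x,y)=0\ \ (i=1,\dots,p)\Big]\Longrightarrow\beta=0.$$

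The second is CQ (3.4) of [16], written with Clarke subdifferentials. For smooth $g$, it is the Mangasarian–Fromovitz CQ in $y$. We begin with a standard exact penalization. Write $g^+:=\max\{0,g_1,\dots,g_p\}$.

**Lemma 4.1** (Exact penalization) *Under (A1) and (A2), there are $\lambda>0$ and bounded open sets $U\ni\bar x$ and $O\subset\mathbb R^m$ such that $F:=f-\lambda g^+$ satisfies*
$$\emptyset\ne S(x)\subseteq O,\qquad F(x,y)\le\varphi(x)\qquad(x\in U,\ y\in O).$$
*Moreover, $\varphi$ is Lipschitz continuous on $U$, and the graph of $S$ is closed over $U$.*

*Proof* Fix $\bar y\in S(\bar x)$. By (A2) and separation, there is $h\in\mathbb R^m$ with $\langle\zeta,(0,h)\rangle\le-2$ for all $\zeta\in\overline\partial g_i(\bar x,\bar y)$ and all active $i$. For $(x,y)$ near $(\bar x,\bar y)$ and small $t\ge0$, the mean value theorem gives $g_i(x,y+th)\le g_i(x,y)-t$ for these $i$. The other constraints stay negative.

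Thus $y+g^+(x,y)h$ is feasible at $x$. It follows that $F\le\varphi$ near $(\bar x,\bar y)$ for all large $\lambda$. A finite cover of the compact set $S(\bar x)$ provides $\lambda$, $U$ and $O\supseteq S(\bar x)$.

In particular $\varphi(x)\ge F(x,\bar y)$, so $\varphi$ is lower semicontinuous at $\bar x$. All cluster points of $S(x)$ as $x\to\bar x$ therefore lie in $S(\bar x)$. By (A1), we may shrink $U$ so that $\emptyset\ne S(x)\subseteq O$ on $U$. Then $\varphi=\max_{y\in O}F(\cdot,y)$ on $U$, which gives the last assertions. ∎

Define
$$M(x,y):=\{u\mid(u,0)\in\overline\partial F(x,y)\}.$$
This mapping is locally bounded, with convex values and a closed graph.

**Lemma 4.2** (A mean value estimate) *Assume (A1) and (A2), and let $x_0\in U$ and $a\in S(x_0)$. Then $M(x_0,a)\ne\emptyset$. For each $\varepsilon>0$ there is $\eta>0$ such that*
$$\varphi(x)-\varphi(x_0)\le\max_{u\in M(x_0,a)}\langle u,x-x_0\rangle+\varepsilon\|x-x_0\|$$
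*whenever $\|x-x_0\|<\eta$ and some $y\in S(x)$ satisfies $\|y-a\|<\eta$.*

*Proof* Put $\Gamma=\overline\partial F(x_0,a)$ and $M=M(x_0,a)$. If $M$ were empty, separation would give a direction of strict increase of $F(x_0,\cdot)$ at its local maximizer $a$.

By compactness, there is $\theta>0$ such that $(u,u')\in\Gamma$ and $\|u'\|\le\theta$ imply $\operatorname{dist}(u,M)\le\varepsilon/2$. Put $\Lambda=(\operatorname{diam}\Gamma)/\theta$. Treating $\|u'\|\le\theta$ and $\|u'\|>\theta$ separately, we find for every unit vector $d$ that
$$\max_{(u,u')\in\Gamma}\big(\langle u,d\rangle-\Lambda\|u'\|\big)\le\max_{u\in M}\langle u,d\rangle+\varepsilon/2.$$
By the bilinear minimax theorem, the left side equals $\max_{\zeta\in\Gamma}\langle\zeta,(d,h)\rangle$ for some $h$ with $\|h\|\le\Lambda$.

Write $x=x_0+td$ with $t\ge0$. For small $\eta$ we have $y-th\in O$, so
$$\varphi(x)-\varphi(x_0)\le F(x,y)-F(x_0,y-th)=t\langle\zeta,(d,h)\rangle,$$
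where $\zeta$ is a Clarke subgradient of $F$ on the segment joining the two points. Since $\Lambda$ does not depend on $d$, a sufficiently small $\eta$ ensures $\operatorname{dist}(\zeta,\Gamma)\le\varepsilon/(2+2\Lambda)$ for all $d$. The estimate follows. ∎

**Theorem 4.3** (Basic subgradients of the maximal value function) *Assume (A1) and (A2), and let the sets $S(x)$, for $x$ near $\bar x$, satisfy (B1) or (B2). Then every $u\in\partial\varphi(\bar x)$ can be written as $u=\sum_{s=1}^rv_su_s$ with $v\in\Delta_r$, where for each $s$ there are $y_s\in S(\bar x)$ and $\beta^s\in\mathbb R^p$ such that*
$$(u_s,0)\in\overline\partial f(\bar x,y_s)-\sum_{i=1}^p\beta_i^s\,\overline\partial g_i(\bar x,y_s),\tag{4.1}$$
$$\beta_i^s\ge0,\qquad\beta_i^sg_i(\bar x,y_s)=0\qquad(i=1,\dots,p).\tag{4.2}$$

*Proof* Shrink $U$ so that the topological assumption holds on it. We first show that every $u\in\widehat\partial\varphi(x_0)$, $x_0\in U$, satisfies
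$$u\in\sum_{s=1}^rv_sM(x_0,y_s)\quad\text{for some }v\in\Delta_r,\ y_s\in S(x_0).\tag{4.3}$$

Fix $\varepsilon>0$. Cover $S(x_0)$ by finitely many open balls $V_a$ centred at points $a\in S(x_0)$, with radii at most $\varepsilon$ supplied by Lemma 4.2. For small $t>0$, the mapping $T(d):=S(x_0+td)$, $d\in\mathbb B$, has a compact graph $E$, and its values lie in the union of these balls.

Let $(d,y)\in E$ and $y\in V_a$. If $t$ is small enough and $\|d\|=1$, Lemma 4.2 and the definition of $\widehat\partial\varphi(x_0)$ give $u'\in M(x_0,a)$ with $\langle u'-u,d\rangle\ge-2\varepsilon$. Then $w:=u'-u+3\varepsilon d$ satisfies $\langle w,d\rangle>0$. If $\|d\|<1$, take any $w\in M(x_0,a)-u$.

In both cases, $(d,y)$ has a neighbourhood in $E$ whose points $(d',y')$ satisfy $y'\in V_a$, and also $\langle w,d'\rangle>0$ when $\|d'\|=1$. A partition of unity now gives a continuous map $\gamma$ on $E$ that satisfies the boundary condition of Theorem 3.4 and
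$$u+\gamma(d,y)\in\operatorname{co}\bigcup\{M(x_0,a)\mid a\in S(x_0),\ \|a-y\|\le\varepsilon\}+3\varepsilon\mathbb B.$$

By Theorem 3.4, $u$ is a convex combination of $r$ points, each in a set of this form. Let $\varepsilon\downarrow0$. Along a subsequence, the weights, these $r$ points and the corresponding $y_s$ converge, the latter to points of $S(x_0)$. Since $M(x_0,\cdot)$ is upper semicontinuous with compact convex values, we obtain (4.3).

The graphs of $S$ and $M$ are closed, and both mappings are locally bounded. Passing to the limit $x_0\to\bar x$ therefore gives (4.3) at $\bar x$ for every $u\in\partial\varphi(\bar x)$. Finally, the sum and maximum rules applied to $F=f-\lambda g^+$ turn $u_s\in M(\bar x,y_s)$ into (4.1) and (4.2). ∎

As in [16], a feasible point $\bar x$ is called *upper level regular* if $\alpha=0$ is the only vector that satisfies $0\in\sum_j\alpha_j\partial G_j(\bar x)$ and
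$$\alpha_j\ge0,\qquad\alpha_jG_j(\bar x)=0\qquad(j=1,\dots,k).\tag{4.4}$$

**Theorem 4.4** (Optimality conditions with few inner solutions) *Let $G$ be locally Lipschitz continuous, and let $\bar x$ be an upper level regular local solution of (P) at which the assumptions of Theorem 4.3 hold. Then there are $v\in\Delta_r$, $\alpha\in\mathbb R^k$ and, for $s=1,\dots,r$, vectors $y_s\in S(\bar x)$, $u_s\in\mathbb R^n$, $\beta^s\in\mathbb R^p$ satisfying (4.1), (4.2), (4.4) and*
$$0\in\sum_{s=1}^rv_su_s+\sum_{j=1}^k\alpha_j\partial G_j(\bar x).$$

*Proof* Since $\varphi$ is Lipschitz continuous near $\bar x$, we have $0\in\partial\varphi(\bar x)+N_X(\bar x)$, where $N_X$ is the basic normal cone [10, Proposition 5.3]. By upper level regularity, each element of $N_X(\bar x)$ lies in $\sum_j\alpha_j\partial G_j(\bar x)$ for some $\alpha$ satisfying (4.4); see [10] or [16, (3.16)]. Now apply Theorem 4.3. ∎

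## 5. Minmax programs with smooth data

**Corollary 5.1** (The smooth parametric case) *In Theorem 4.4, let $f$, $g$ and $G$ be continuously differentiable. Then (1.1), (4.2) and (4.4) hold together with*
$$\nabla_yf(\bar x,y_s)-\sum_{i=1}^p\beta_i^s\nabla_yg_i(\bar x,y_s)=0\qquad(s=1,\dots,r).$$

**Corollary 5.2** (The smooth static case) *Let $Y\subset\mathbb R^m$ be nonempty and compact, and let $f$ and $G$ be continuously differentiable. Let $\bar x$ be an upper level regular local solution of $\min_{x\in X}\max_{y\in Y}f(x,y)$. If the inner solution sets near $\bar x$ satisfy (B1) or (B2), then there are inner solutions $y_1,\dots,y_r$ at $\bar x$, $v\in\Delta_r$ and $\alpha$ satisfying (4.4) with*
$$\sum_{s=1}^rv_s\nabla_xf(\bar x,y_s)+\sum_{j=1}^k\alpha_j\nabla G_j(\bar x)=0.$$

*Proof* Maximize $f(x,y)-\lambda\operatorname{dist}(y,Y)$ over a closed ball containing $Y$ in its interior. For large $\lambda$, this leaves the inner values and solutions unchanged near $\bar x$. The ball constraint is inactive, so Theorem 4.4 applies. ∎

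We now turn to lower bounds. Let $R(n,m,b)$ be the least number of inner solutions for which the conclusion of Theorem 4.4 is always valid, given the dimensions $n,m$ and the Betti bound $b$ of (B1).

**Theorem 5.3** (The order is optimal) *For all positive integers $n,m,b$,*
$$\min\{\lfloor\sqrt n\rfloor,m\}\le R(n,m,b)\le r(n,m,b).$$
*If $m>n$, then also $R(n,m,b)\ge\sqrt{bn}-2b$. These lower bounds hold already for polynomial data. Under (B2), the number $\lfloor\sqrt{n+1}\rfloor$ cannot be decreased for any $n$, when $m$ is large enough.*

*Proof* The upper bound is Theorem 4.4. For the lower bounds, take $G\equiv-1$ and let $c,\ell$ be positive integers with
$$2c-1\le b,\qquad c\ell\le m,\qquad c\ell(\ell+1)/2\le n+1.$$
Let $x$ consist of symmetric $\ell\times\ell$ matrices $A_1,\dots,A_c$ whose traces sum to zero, together with unused coordinates. Write $y=(y^1,\dots,y^c,y')$ with $y^i\in\mathbb R^\ell$, and put
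$$f(x,y)=\sum_i\langle(I+A_i)y^i,y^i\rangle-\sum_{i<j}\|y^i\|^2\|y^j\|^2,\qquad g(x,y)=\|y\|^2-1.$$

Let $\mu\ge0$ be the largest eigenvalue occurring among the $A_i$. Then $\varphi(x)=1+\mu$. The maximizers are the unit vectors supported in a single block $i$ and lying in the $\mu$-eigenspace of $A_i$. So $S(x)$ is a disjoint union of at most $c$ spheres, and its reduced Betti numbers sum to at most $2c-1$. Assumptions (A1) and (A2) hold, and $\bar x=0$ solves (P).

Equation (1.1) requires
$$\sum_sv_s\,y_s^i(y_s^i)^\top=\frac1{c\ell}I\qquad(i=1,\dots,c).$$
Each $y_s$ contributes a matrix of rank one to one block only. Hence at least $c\ell$ inner solutions are needed.

The choice $c=1$, $\ell=\min\{\lfloor\sqrt n\rfloor,m\}$ gives the first lower bound. If $m>n$, take $c=\lfloor(b+1)/2\rfloor$ and the largest $\ell\ge0$ with $c\ell(\ell+1)/2\le n+1$. Then $(\ell+3/2)^2>2n/c$, so
$$c\ell>\sqrt{2cn}-3c/2\ge\sqrt{bn}-2b.$$
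If $\ell=0$, the asserted bound is negative and there is nothing to prove.

For (B2), put $\ell=\lfloor\sqrt{n+1}\rfloor$. Let $x$ consist of a traceless Hermitian $\ell\times\ell$ matrix $A$ and unused coordinates. Maximize $\operatorname{tr}(Ay)$ over the orthogonal projectors $y$ of rank one, in the setting of Corollary 5.2. Every solution set is a complex projective space, and $\bar x=0$ is optimal. The optimality condition reads $\sum_sv_sy_s=I/\ell$, which needs $\ell$ terms. ∎

**Remark 5.1** (Nearby solution sets matter) A topological assumption on $S(\bar x)$ alone is not enough. Take
$$f(x,y)=\sum_{j=1}^nx_j\Big(y^j-\frac1{j+1}\Big),\qquad y\in[0,1].$$
Since $f(x,\cdot)$ has integral zero, $\bar x=0$ minimizes $\varphi$, and $S(0)=[0,1]$ is convex. The optimality condition says that $(v_s,y_s)$ is a quadrature rule exact in degree $n$. Testing it on $\prod_s(y-y_s)^2$ shows that $r>n/2$.

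## 6. Conclusions

For Lipschitz minmax programs satisfying (A1), (A2) and upper level regularity, a fixed bound $b$ on the total reduced mod 2 Betti number of the nearby inner solution sets determines the worst-case number of inner solutions up to a factor depending on $b$. That number has order $\min\{\sqrt n,m\}$, so eigenvalue optimization is, up to this factor, the worst case.

We have not determined the dependence on $b$. For large $m$ and $n$, the coefficient of $\sqrt n$ lies between $\sqrt b$ and $2^b\sqrt{2b(b+1)}$. Our proof also gives no efficient procedure for finding the inner solutions.
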